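# THE OPTIMAL DEPENDENCE ON THE DIMENSION OF CORESETS FOR EUCLIDEAN k-MEDIAN AND k-MEANS CLUSTERING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every set of $n$ points in $\mathbb R^d$ has a $(k,\varepsilon)$-coreset of size $O\big(k\varepsilon^{-2}\sqrt{d\min\{d,\log 2k\}}\big)$ for $k$-median clustering, and one of size $O\big(kd\varepsilon^{-2}\log\min\{2k,1/\varepsilon\}\big)$ for $k$-means clustering. Both are computed in $O(ndk)$ time, with constant probability. We also prove lower bounds that match these sizes up to a constant factor over a polynomially wide range of $k$, $d$, and $\varepsilon$. In that range, the optimal size is $\Theta(k\varepsilon^{-2}\sqrt{d\log k})$ for $k$-median and $\Theta(kd\varepsilon^{-2}\log(1/\varepsilon))$ for $k$-means.

**Key words.** $k$-median clustering, $k$-means clustering, coreset, random sampling, chaining, lower bounds

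**AMS subject classifications.** 68W25, 68Q17, 62D05

## 1. Introduction.

In $k$-median clustering, a set of $k$ centers is charged the sum of the distances from the data points to their nearest centers. In $k$-means clustering, the distances are squared. A $(k,\varepsilon)$-coreset is a weighted subset of the data on which every choice of $k$ centers has its true cost, up to a factor $1\pm\varepsilon$. This paper asks how large a coreset in $\mathbb R^d$ has to be, as a function of $k$, $\varepsilon$, and $d$.

The early constructions, such as that of Har-Peled and Mazumdar [9], had size exponential in $d$. Chen [3] obtained the first polynomial dependence, by sampling from rings around the centers of a rough solution. With constant success probability, his $k$-median coreset is computed in $O(ndk)$ time and has size
$$O\big(k^2\varepsilon^{-2}\log n\,(d\log(1/\varepsilon)+\log k+\log\log n)\big).$$
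His bound for $k$-means is similar. The framework of Feldman and Langberg [8], with the pseudo-dimension bound $O(kd\log k)$, gives size $O(kd\varepsilon^{-2}\log k)$ for $k$-median. Cohen-Addad, Saulpic, and Schwiegelshohn [6] obtained $\tilde O(kd\varepsilon^{-2})$ for both objectives, where $\tilde O$ hides logarithmic factors.

The best dimension-dependent bounds we know of are recent. For $k$-median, the size $\tilde O(k\sqrt d\,\varepsilon^{-2})$ appears as an intermediate step in the work of Prabhu, Schwiegelshohn, and Shyam [17, section 6]. For $k$-means, the construction of Hu, Huang, Li, and Xu [10] for doubling metrics gives $O(k\varepsilon^{-2}(d\log(1/\varepsilon)+\log k))$.

A parallel line of work removes $d$ from the bound. Write $z=1$ for $k$-median and $z=2$ for $k$-means. Coresets of size $\tilde O(k\varepsilon^{-2}\min\{k^{z/(z+2)},\varepsilon^{-z}\})$ exist in every dimension [4, 5, 12]; see also [1]. When the dimension is unrestricted, this is optimal up to logarithmic factors, as shown by Huang, Li, and Wu [12] for large $\varepsilon$, and independently in [10] and [17] for all $\varepsilon$. Thus the dimension matters roughly when $d<\min\{k^{2/(z+2)},\varepsilon^{-2}\}$. For small dimensions, Huang, Huang, Huang, and Wu [11] proved a lower bound of $\Omega(kd)$. In general $n$-point metrics, which Chen also treated, the optimal size $\Theta(k\varepsilon^{-2}\log n)$ is known up to a constant factor for large $n$ [4, 8, 18]. We prove results of the same precision in $\mathbb R^d$.

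**Our results.** Within Chen's running time, and with failure probability $\lambda$, we construct coresets of size
$$O\left(\frac{k\sqrt{d\min\{d,\log 2k\}}+\log(1/\lambda)}{\varepsilon^2}\right)\quad\text{and}\quad O\left(\frac{kd\log\min\{2k,1/\varepsilon\}+\log(1/\lambda)}{\varepsilon^2}\right)$$
for $k$-median (Theorem 3.6) and $k$-means (Theorem 4.2), respectively. These bounds hold for all $k$, $d$, and $\varepsilon$, with absolute constants. In particular, $O(kd/\varepsilon^2)$ points always suffice for $k$-median.

We then show that the remaining logarithms are necessary (Theorem 5.6). Fix $\gamma>0$, let $\varepsilon\ge k^{-1/\gamma}$ be small enough, and let $d$ be at least a large constant times $\log(1/\varepsilon)$. The worst-case size of a smallest coreset is then as follows.

| Objective | Range of $d$ | Optimal size |
|---|---|---|
| $k$-median | $\log^2k\le d\le\min\{k^{2/3-\gamma},\varepsilon^{-2}\}$ | $\Theta(k\varepsilon^{-2}\sqrt{d\log k})$ |
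| $k$-means | $d\le\min\{k^{1/2-\gamma},\varepsilon^{-2+\gamma}\}$ | $\Theta(kd\varepsilon^{-2}\log(1/\varepsilon))$ |

Apart from $\gamma$, these ranges end where the dimension-free bounds take over.

Our upper bounds improve on [10, 17] by logarithmic factors, and the table shows that no larger improvement is possible in these ranges. For $k$-means, the upper bound of [10] already has the order in the table when $d\log(1/\varepsilon)\ge\log k$; there the lower bound is the new part. The hard instance of [10] has dimension nearly $k$. That dimension can be reduced by using nearly orthogonal vectors, so we regard the polynomial order of the answers as within reach of earlier methods. Our contribution is their exact order.

The sampling distribution is a version of sensitivity sampling [8, 1], with a correction that preserves the weight of each cluster, as in [18]. As in [6], we subtract from the cost of each point the cost of its cluster center. We then use chaining [4], and the observation of [5, 12] that clusters served from far away contribute little variance. The main new ingredient is an entropy bound for distance functions truncated at arbitrary radii (Lemma 3.3). It treats all of Chen's rings at once, at no cost for their number.

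The lower bounds use the far-apart copies of [12], and the three-part points and opposite queries of [10]. In those constructions, each center makes one binary choice per coordinate. Here groups of centers cooperate to make more choices, which produces the logarithmic factors. The two cooperation schemes adapt Lupanov's decomposition of bipartite graphs [14] and the rectangle construction of Pach and Tardos [16]. The latter also underlies the VC-dimension lower bound for unions of half-spaces [7]; we need a version with a controlled margin.

Section 2 fixes notation. Sections 3 and 4 prove the upper bounds, and section 5 proves the lower bounds. Section 6 gives an application to finite sets of candidate centers, and section 7 lists what remains open. The published results that we use are stated in Appendix A.

## 2. Problem definition.

The input is a set $P\subseteq\mathbb R^d$ of $n$ points with positive integer weights $w(p)$. Throughout, $z\in\{1,2\}$, $0<\varepsilon,\lambda\le1/2$, and logarithms are to base 2. We write $[m]=\{1,\dots,m\}$, and $f\lesssim g$ for $f=O(g)$.

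DEFINITION 2.1 (clustering cost). *A* center set *is a nonempty set $C\subseteq\mathbb R^d$ of at most $k$ points. For any finite nonempty $C$, let $\operatorname{dist}(C,p)=\min_{c\in C}\|c-p\|$ and*
$$\operatorname{cost}(C,P)=\sum_{p\in P}w(p)\operatorname{dist}(C,p)^z.$$
*The minimum cost of a center set is denoted by $\mathrm{opt}$.*

DEFINITION 2.2 (coreset). *A subset $\mathcal S\subseteq P$ with nonnegative real weights is a* $(k,\varepsilon)$-coreset *if*
$$|\operatorname{cost}(C,\mathcal S)-\operatorname{cost}(C,P)|\le\varepsilon\operatorname{cost}(C,P)$$
*for every center set $C$. Let $\Gamma_z(k,d,\varepsilon)$ be the least number such that every input in $\mathbb R^d$ has a $(k,\varepsilon)$-coreset of at most that size.*

For a probability measure $\mu$ on a finite set, let $\|f\|_q=(\sum_i\mu_i|f(i)|^q)^{1/q}$. A family is *$\delta$-separated* if all its pairwise distances exceed $\delta$.

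## 3. Coreset for Euclidean k-median clustering.

Everything up to Claim 3.4 holds for both values of $z$, and is used again in section 4.

### 3.1. The coreset construction.

The construction has a parameter $N\ge k$, which is fixed at the end.

#### 3.1.1. Step 1: Partitioning P.

Use Fact A.1 to compute $\mathcal A=\{a_1,\dots,a_m\}\subseteq P$ with $m=O(k)$ and $\Delta=\operatorname{cost}(\mathcal A,P)\lesssim\mathrm{opt}$. Let $P_j$ be the cluster of $a_j$, with weight $W_j$ and cost $\Delta_j$. A cluster with $\Delta_j=0$ is represented exactly by $a_j$ with weight $W_j$. From now on, $j$ ranges over the other clusters, and we assume that there is at least one. Put
$$\pi_j=\Delta_j/\Delta,\qquad \rho_j=(\Delta_j/W_j)^{1/z},\qquad \sigma(p)=\big(\|p-a_j\|^z+\rho_j^z\big)^{1/z}\quad(p\in P_j).$$
Note that $\sum_{p\in P_j}w(p)\sigma(p)^z=2\Delta_j$.

#### 3.1.2. Step 2: Random sampling.

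Make $s_j=\lceil N(\pi_j+1/k)\rceil$ independent draws from $P_j$. Each draw picks $p$ with probability $w(p)\sigma(p)^z/(2\Delta_j)$ and gives it weight $2\Delta_j/(s_j\sigma(p)^z)$.

#### 3.1.3. Step 3: Correcting the weights.

Let $\widehat W_j$ be the total weight drawn from $P_j$. Multiply these weights by $\theta_j=\min\{1,W_j/\widehat W_j\}$, and add $a_j$ with weight $W_j-\theta_j\widehat W_j\ge0$. The resulting set $\mathcal S\subseteq P$ has $O(N)$ points, and has weight exactly $W_j$ in each cluster.

### 3.2. Proof of correctness.

Fix $\mathcal A$. Index the draws by $i\in I$, let $p_i$ be the point drawn, and let $j(i)$ be its cluster. The numbers $\mu_i=\pi_{j(i)}/s_{j(i)}$ do not depend on the outcomes. They form a probability measure on $I$ that gives cluster $j$ mass $\pi_j$, and
$$\mu_i\le\min\{1,k\pi_{j(i)}\}/N.\tag{1}$$
For a center set $C$, define
$$\tau_j(C)=1+\frac{\operatorname{dist}(C,a_j)}{\rho_j},\qquad \kappa(C)=\sum_j\pi_j\tau_j(C)^z.$$
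For $p\in P_j$, define
$$u_C(p)=\frac{\operatorname{dist}(C,p)}{\sigma(p)},\qquad v_C(p)=\frac{\operatorname{dist}(C,a_j)}{\sigma(p)},\qquad h_C=u_C^z-v_C^z.$$

OBSERVATION 3.1.

(i) *$1\le\kappa(C)\lesssim\operatorname{cost}(C,P)/\Delta$.*

(ii) *On $P_j$ we have $|u_C-v_C|\le1$ and $u_C,v_C\le\tau_j(C)$. Hence $|h_C|\le z\,\tau_j(C)^{z-1}$.*

(iii) *$\sum_j\pi_j\tau_j(C)^{2z-2}\le\kappa(C)$.*

*Proof.* The triangle inequality gives (ii), and also
$$\Delta\kappa(C)=\sum_jW_j\big(\rho_j+\operatorname{dist}(C,a_j)\big)^z\le3\big(2\Delta+\operatorname{cost}(C,P)\big).$$
This gives (i), since $\Delta\lesssim\mathrm{opt}$. Part (iii) holds because $2z-2\le z$ and $\tau_j\ge1$. □

The quantity to be controlled is
$$X=\sup_C\frac1{\kappa(C)}\Big|\sum_i\mu_i\big(h_C(p_i)-\mathbf E\,h_C(p_i)\big)\Big|.$$

LEMMA 3.2. *With probability at least $1-\lambda/2$, every center set $C$ satisfies*
$$|\operatorname{cost}(C,\mathcal S)-\operatorname{cost}(C,P)|\lesssim\left(\mathbf EX+\sqrt{\frac{k+\log(1/\lambda)}N}\right)\operatorname{cost}(C,P).$$

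*Proof.* Cluster weights are preserved, so subtracting $\operatorname{dist}(C,a_j)^z$ from the cost of every point in cluster $j$ does not change the error. Therefore
$$\operatorname{cost}(C,\mathcal S)-\operatorname{cost}(C,P)=2\Delta\sum_i\mu_i\big(\theta_{j(i)}h_C(p_i)-\mathbf E\,h_C(p_i)\big).$$
Let $\eta_j=\widehat W_j/W_j-1$ and $Y=(\sum_j\pi_j\eta_j^2)^{1/2}$. We have $0\le1-\theta_j\le|\eta_j|$. By Observation 3.1 and the Cauchy–Schwarz inequality, the absolute error is at most $2\Delta\kappa(C)(X+2Y)$.

The number $\eta_j$ is the average of $\zeta_i-1$ over the draws from $P_j$, where $\zeta_i=2\rho_j^z/\sigma(p_i)^z$ lies in $[0,2]$ and has mean 1. Thus $\mathbf E\eta_j^2\le1/s_j\le1/(N\pi_j)$, and $\mathbf EY\le\sqrt{m/N}$. Moreover,
$$Y=\sup\Big\{\sum_i\mu_i\,b_{j(i)}(\zeta_i-1)\ :\ \sum_j\pi_jb_j^2\le1\Big\}.$$
So $X$ and $Y$ are both suprema of sums of independent variables. By (1) and Observation 3.1, the squared ranges of the summands add up to at most $16/N$ in each such sum. By Fact A.2, each of $X$ and $Y$ exceeds its mean by $x$ with probability at most $\exp(-Nx^2/64)$. Observation 3.1(i) completes the proof. □

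Set
$$q=4+\min\{d,\log k\},\qquad H(\delta)=d\log\Big(1+\frac q{d\delta^2}\Big).$$
Since $q\le5d$, concavity of the logarithm gives
$$H(\delta)\ge\frac q5\log\Big(1+\frac5{\delta^2}\Big).\tag{2}$$

The next lemma is the core of the upper bounds. Two devices in its proof are familiar. Linearizing distances around a nearest data point comes from terminal embeddings (see [15, 12]), and applying the dual Sudakov inequality to an $L_q$ norm with logarithmic $q$ goes back to [2].

LEMMA 3.3. *Let $\mu$ be any probability measure on a finite index set. For each index $i$, let $x_i\in\mathbb R^d$ and $r_i>0$ be arbitrary. For a center set $C$, put*
$$\varphi_C(i)=\min\{1,\operatorname{dist}(C,x_i)/r_i\}.$$
*For every $\delta>0$, a family of these functions that is $\delta$-separated in $\|\cdot\|_q$ has at most $\exp(O(kH(\delta)))$ members.*

*Proof.* All distances between the functions are at most 1, and $H(\delta/7)\le49H(\delta)$. So it suffices to take $\delta<1/7$ and bound the size of a finite family $\mathcal C$ of center sets whose functions are $7\delta$-separated. Regard each center set as a $k$-tuple, repeating centers if necessary. We will label the centers so that two tuples with the same multiset of labels are within distance $7\delta$.

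Call an index $i$ *active* for a center $c$ if $\|x_i-c\|<r_i$. Draw a sample $Z$ of $\lceil4k\delta^{-q}\rceil$ independent indices from $\mu$. Let $\alpha(c)$ be an active index in $Z$ of smallest radius, and let $r(c)$ be that radius. If there is no such index, call $c$ *idle* and put $r(c)=\infty$. Let $y(c)$ be a point nearest to $c$ among $\{x_i:i\in Z\}$. Define the exceptional set
$$E(c)=\{i\text{ active for }c: r_i<r(c)\}\ \cup\ \{i:\|x_i-c\|<\|y(c)-c\|\}.$$
A fresh index drawn from $\mu$ belongs to either of these two sets only if it is the strict minimum of $|Z|+1$ exchangeable values. Hence $\mathbf E\,\mu(E(c))\le2/|Z|$, and $E(C)=\bigcup_{c\in C}E(c)$ has expected mass at most $\delta^q/2$. By Markov's inequality, we can fix $Z$ so that at least half of the members of $\mathcal C$ satisfy $\mu(E(C))\le\delta^q$. Discard the others.

All idle centers receive one common label. For such a center, $\varphi_{\{c\}}=1$ outside $E(c)$. The label of every other center includes $\alpha(c)$. Suppose that $\alpha(c)=\alpha(c')$, write $r=r(c)$, and let $i\notin E(c)\cup E(c')$. Then either $i$ is inactive for both centers, or $r_i\ge r$. In both cases,
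$$|\varphi_{\{c\}}(i)-\varphi_{\{c'\}}(i)|\le\frac{\big|\,\|x_i-c\|-\|x_i-c'\|\,\big|}r.\tag{3}$$
We also use that $\varphi_C=\min_{c\in C}\varphi_{\{c\}}$, and that the indicator of $E(C)\cup E(C')$ has $L_q$ norm at most $2\delta$.

*Case 1: $d\le\log k$.* The center $c$ lies in the ball of radius $r$ around $x_{\alpha(c)}$. Partition this ball into at most $(3/\delta)^d$ cells of diameter at most $2\delta r$, and add the cell of $c$ to its label. By (3), tuples with the same multiset of labels are within distance $4\delta$. There are at most $1+|Z|(3/\delta)^d$ labels.

*Case 2: $d>\log k$.* Now $k^{1/q}\le2$. Add to the label the point $y=y(c)$ and the integer $\lfloor\|c-y\|/(\delta r)\rfloor$. This integer is at most $1/\delta$, because $\|c-y\|\le\|c-x_{\alpha(c)}\|<r$.

Suppose that $c$ and $c'$ agree on these data, and move the origin to $y$. For $i\notin E(c)\cup E(c')$ we have $\|x_i-c\|\ge\|c\|$, and hence also $\|x_i-c\|\ge\|x_i\|/2$. The same holds for $c'$. So in the identity
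$$\|x_i-c\|-\|x_i-c'\|=\frac{\|c\|^2-\|c'\|^2-2\langle x_i,c-c'\rangle}{\|x_i-c\|+\|x_i-c'\|},$$
the denominator is at least $\max\{\|c\|+\|c'\|,\|x_i\|\}$. (If the denominator vanishes, so does the left side.) Let $\hat x_i=x_i/\|x_i\|$, with $\hat x_i=0$ if $x_i=0$. The right side of (3) is then at most
$$\delta+2\,|\langle\hat x_i,(c-c')/r\rangle|.\tag{4}$$

Consider the seminorm $\|v\|_{(y)}=(\sum_i\mu_i|\langle\hat x_i,v\rangle|^q)^{1/q}$. A standard Gaussian vector $g$ satisfies $\mathbf E\|g\|_{(y)}\le\sqrt q$. We claim that the Euclidean unit ball can be partitioned into $\exp(O(H(\delta)))$ cells of diameter at most $\delta$ in this seminorm. Let $\delta_0=\sqrt{q/d}$. For $\delta\ge\delta_0$, the claim is Fact A.4. For $\delta<\delta_0$, apply Fact A.4 at radius $\delta_0$, and then cover each of the $\exp(O(d))$ resulting seminorm balls by $(1+4\delta_0/\delta)^d$ balls of radius $\delta/2$, using the volume bound.

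Add the cell of $c/r$ to the label. The $L_q$ norm of a maximum of $k$ nonnegative functions is at most $k^{1/q}$ times the largest of their norms. By (4), tuples with the same multiset of labels are therefore within distance $2\delta+\delta+2k^{1/q}\delta\le7\delta$. There are at most $1+|Z|^2(1+1/\delta)\exp(O(H(\delta)))$ labels, and $k\le\delta^{-q}$ in this case.

In both cases, (2) shows that the number of labels is $\ell\le k\exp(O(H(\delta)))$. The number of multisets of $k$ labels is at most
$$\binom{\ell+k}k\le\Big(\frac{e(\ell+k)}k\Big)^k=\exp(O(kH(\delta))),$$
and $|\mathcal C|$ is at most twice this number. □

We next split $h_C$ according to the distance at which a point is served. For $0\le a<b\le\infty$, let $[x]_a^b=\min\{b,\max\{a,x\}\}$, and define the *shell*
$$h_C^{a,b}=\big([u_C]_a^b\big)^z-\big([v_C]_a^b\big)^z.$$
If the intervals $[a,b)$ partition $[0,\infty)$, then the corresponding shells sum to $h_C$. By Observation 3.1(ii),
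$$|h_C^{a,b}|\le z\,\tau_j(C)^{z-1}\,\mathbf 1[\tau_j(C)>a]\quad\text{on }P_j.\tag{5}$$

Fix the outcomes of the draws, and regard shells as functions on $I$. Let $\xi_i$ be independent uniform signs. For $\kappa\in\{1,2,4,\dots\}$, let $\mathcal C_\kappa$ consist of the center sets with $\kappa\le\kappa(C)<2\kappa$, and put
$$R(\kappa,a,b)=\mathbf E_\xi\sup_{C\in\mathcal C_\kappa}\Big|\sum_i\xi_i\,\mu_i\,h_C^{a,b}(p_i)\Big|,$$
where an empty supremum is zero. For any partition of $[0,\infty)$ into intervals, symmetrization (Fact A.3) gives
$$\mathbf EX\le2\sum_\kappa\sum_{[a,b)}\frac{\mathbf E\,R(\kappa,a,b)}\kappa.\tag{6}$$

CLAIM 3.4. *Let $b<\infty$, $\bar a=\max\{a,1\}$, and $\omega=\min\{1,2\kappa k/\bar a^z\}$.*

(i) *For $C\in\mathcal C_\kappa$, the support of $h_C^{a,b}$ has $\mu$-mass at most $2\kappa/\bar a^z$, and $\mu_i\le\omega/N$ on this support.*

(ii) *A family of shells $h_C^{a,b}$ that is $\delta$-separated in $\|\cdot\|_q$ has at most $\exp(O(kH(\delta/b^z)))$ members.*

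*Proof.* By (5), every cluster meeting the support has $\tau_j\ge\bar a$. These clusters have total mass at most $2\kappa/\bar a^z$, and (1) now gives (i).

For (ii), apply Lemma 3.3 to the points $p_i$ and $a_{j(i)}$, giving each mass $\mu_i/2$ and radius $b\sigma(p_i)$. The quantities $([u_C(p_i)]_a^b)^z$ and $([v_C(p_i)]_a^b)^z$ are $zb^z$-Lipschitz functions of the two corresponding values of $\varphi_C$. Hence $\|h_C^{a,b}-h_{C'}^{a,b}\|_q\lesssim b^z\|\varphi_C-\varphi_{C'}\|_q$. □

LEMMA 3.5. *For $z=1$, we have $\mathbf EX\lesssim(k\sqrt{dq}/N)^{1/2}$.*

*Proof.* Use the intervals $[0,2),[2,4),[4,8),\dots$, for which $\bar a=b/2$. Fix $\kappa$ and an interval, and let $U=\sqrt{\kappa/(bN)}$. For $C\in\mathcal C_\kappa$, let $V_C=(\mu_ih_C^{a,b}(p_i))_{i\in I}$. By (5) and Claim 3.4(i), its Euclidean norm is $O(U)$.

The difference of two shells is supported on a set of mass at most $8\kappa/b$. Hölder's inequality gives
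$$\|V_C-V_{C'}\|\le\sqrt{\frac\omega N}\Big(\frac{8\kappa}b\Big)^{1/2-1/q}\|h_C^{a,b}-h_{C'}^{a,b}\|_q\lesssim U\Lambda\,\|h_C^{a,b}-h_{C'}^{a,b}\|_q,$$
where $\Lambda=\min\{b,k\}^{1/q}$. Here we used $\sqrt\omega\le\omega^{1/q}$ and $\omega b/(8\kappa)\le\min\{b,k\}$.

Put $b_0=\sqrt{d/q}$ and $\beta=b/b_0$. By Claim 3.4(ii) and Dudley's inequality (Fact A.3),
$$R(\kappa,a,b)\lesssim U\left(1+\sqrt{kd}\int_0^1\sqrt{\log\big(1+(\Lambda\beta/x)^2\big)}\,dx\right).$$
For each fixed $0<\vartheta<1$, the integrand is $O((\Lambda\beta/x)^\vartheta)$, so the integral is $O((\Lambda\beta)^\vartheta)$.

If $q\ge\log k$, then $\Lambda\le2$. Otherwise $q>d$, so $b_0<1$, $\beta>1$, and $\Lambda\le b^{1/4}\le\beta^{1/4}$. Take $\vartheta=3/4$ when $\beta\le1$ and $\vartheta=1/5$ when $\beta>1$. In all cases the integral is $O(\min\{\beta^{3/4},\beta^{1/4}\})$, and thus
$$\frac{R(\kappa,a,b)}\kappa\lesssim\frac1{\sqrt{\kappa N}}\left(\frac1{\sqrt b}+\sqrt{\frac{kd}{b_0}}\,\min\{\beta^{1/4},\beta^{-1/4}\}\right).$$
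Both $\kappa$ and $b$ range over powers of two, so the sums in (6) are geometric. The lemma follows because $d/b_0=\sqrt{dq}$. □

THEOREM 3.6. *Given a weighted set $P$ of $n$ points in $\mathbb R^d$, one can compute in $O(ndk\log(1/\lambda))$ time a weighted subset of size*
$$O\left(\frac{k\sqrt{d\min\{d,\log 2k\}}+\log(1/\lambda)}{\varepsilon^2}\right)$$
*that is a $(k,\varepsilon)$-coreset for $k$-median clustering with probability at least $1-\lambda$.*

*Proof.* Let $N$ be a sufficiently large constant times $\varepsilon^{-2}(k\sqrt{dq}+\log(1/\lambda))$. If $N\ge n$, return $P$. Otherwise, run the construction. Step 1 fails with probability at most $\lambda/2$, and Lemmas 3.2 and 3.5 give the coreset property. Once the distances to $\mathcal A$ are known, Steps 2 and 3 take $O(n+N)$ time using alias tables. So Step 1 dominates the running time. □

## 4. Coreset for Euclidean k-means clustering.

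We use the construction of section 3.1 with $z=2$. Only the estimate of $\mathbf EX$ changes.

LEMMA 4.1. *For $z=2$ and every $T\ge2$,*
$$\mathbf EX\lesssim\min\left\{\sqrt{\frac{kd\log 2k}N},\ \sqrt{\frac{kd\log T}N}+\frac1T\right\}.$$

*Proof.* Let $2\le b<\infty$ and $C,C'\in\mathcal C_\kappa$. By (5), $\|h_C^{a,b}\|_2^2\le8\kappa$. Define $V_C$ as in Lemma 3.5, and put $U=\sqrt{\omega\kappa/N}$. Claim 3.4(i) gives $\|V_C\|\lesssim U$ and
$$\|V_C-V_{C'}\|\le U\,\|h_C^{a,b}-h_{C'}^{a,b}\|_q.$$
By Claim 3.4(ii), Dudley's inequality, and $q\le5d$,
$$\frac{R(\kappa,a,b)}\kappa\lesssim\sqrt{\frac\omega\kappa}\cdot\sqrt{\frac{kd\log b}N}.\tag{7}$$

For the first bound, use the intervals $[0,2k),[2k,4k),[4k,8k),\dots$. Summed over $\kappa$, the first interval contributes $O(\sqrt{kd\log(2k)/N})$ to (6). For the others, $a\ge2k$, and so $\omega\le\min\{1,\kappa/a\}\le\sqrt{\kappa/a}$. The right side of (7) is then at most $(\kappa a)^{-1/4}\sqrt{kd\log(2a)/N}$. These terms sum to $O(\sqrt{kd/N})$.

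For the second bound, write $h_C=h_C^{0,T}+h_C^{T,\infty}$. For every outcome of the draws, (5) gives
$$\sum_i\mu_i|h_C^{T,\infty}(p_i)|\le2\sum_{j:\,\tau_j>T}\pi_j\tau_j\le\frac{2\kappa(C)}T.$$
So the second shell contributes at most $4/T$ to $X$. For the first shell, symmetrize as in (6) and sum (7) over $\kappa$, using $\omega\le1$. □

Take $T$ to be a large constant times $1/\varepsilon$, and take $N$ to be a large constant times the bound below. Lemmas 3.2 and 4.1, with the running time analysis of Theorem 3.6, give the following.

THEOREM 4.2. *Given a weighted set $P$ of $n$ points in $\mathbb R^d$, one can compute in $O(ndk\log(1/\lambda))$ time a weighted subset of size*
$$O\left(\frac{kd\log\min\{2k,1/\varepsilon\}+\log(1/\lambda)}{\varepsilon^2}\right)$$
*that is a $(k,\varepsilon)$-coreset for $k$-means clustering with probability at least $1-\lambda$.*

## 5. Lower bounds.

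### 5.1. Selectors.

The hard instances are built from point sets in which a few short vectors can pick out any subset.

DEFINITION 5.1 (selector). *Let $t\ge1$. Vectors $x_1,\dots,x_M$ of norm at most 1 form an* $(M,K,t)$-selector *if, for every $J\subseteq[M]$, there is a set $Y_J$ of at most $K$ vectors, each of norm at most $t$, such that*

(i) *$\max_{y\in Y_J}\langle x_j,y\rangle\in[1,2]$ for every $j\in J$, and*

(ii) *$\langle x_j,y\rangle\le0$ for every $j\notin J$ and $y\in Y_J$.*

Section 5.2 turns a selector into a lower bound of order $k\varepsilon^{-2}t^{z-2}M/K$. For $k$-median we therefore want $t$ small. For $k$-means we can afford a much larger $t$ in order to increase $M/K$. The first construction is based on Lupanov's decomposition [14].

LEMMA 5.2. *For integers $1\le b\le s$, there is an $(M,K,t)$-selector in dimension $O(s\log M)$ with*
$$M=bs2^b,\qquad K=2^{b+1},\qquad t=28\sqrt s.$$

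*Proof.* Identify $[M]$ with the cells of an array with $b$ rows and $s2^b$ columns. Take orthonormal vectors $e_0$, $e_i$ for the rows, and $f_l$ for the columns. Represent the cell $(i,l)$ by $x=(e_0+e_i+f_l)/\sqrt3$. For a set $A$ of rows and a set $B$ of at most $s$ columns, let
$$y=\sqrt3\Big(2\sum_{i\in A}e_i+2\sum_{l\in B}f_l-\tfrac52e_0\Big).$$
Then $\|y\|\le7\sqrt s$. The inner product $\langle x,y\rangle$ is $3/2$ on $A\times B$ and at most $-1/2$ elsewhere.

Given $J$, group the columns according to the set of rows in which they meet $J$. There are at most $2^b$ groups. Cut each group into pieces of $s$ columns, with at most one smaller piece. This writes $J$ as a union of at most $2^b+2^b$ sets $A\times B$.

To reduce the dimension, apply Fact A.5 to the $M$ vectors $x$ and the origin, with $\alpha$ a small constant times $1/\sqrt s$. Translate the resulting map $\psi$ so that $\psi(0)=0$. For $\hat y=y/(7\sqrt s)$, the lengths $\|x\|$, $\|\hat y\|$, and $\|x-\hat y\|$ are at most 2 and are preserved up to a factor $1+\alpha$. By polarization, $\langle\psi(x),\psi(\hat y)\rangle=\langle x,\hat y\rangle\pm O(\alpha)$.

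Replace $x$ by $\psi(x)/2$ and $y$ by $14\sqrt s\,\psi(\hat y)$. The new norms are at most 1 and $28\sqrt s$, and every inner product changes by at most $1/2$. □

The second construction uses the dyadic rectangles of [16], which we describe through a switching network.

LEMMA 5.3. *For integers $b,s\ge1$, there is an $(M,K,t)$-selector in dimension $5s$ with*
$$M=sb2^{b-1},\qquad K=2^b,\qquad t=10\cdot100^b\sqrt s.$$

*Proof.* First let $s=1$. A *switch* is a triple $(l,p,p')$ with $l\in[b]$, $p\in\{0,1\}^{l-1}$, and $p'\in\{0,1\}^{b-l}$. There are $b2^{b-1}$ switches. A pair $(u,v)$ of $b$-bit strings *hits* this switch if $v$ begins with $p1$ and $u$ ends with $0p'$.

Let $J$ be a set of switches. Place a token on every $b$-bit string. In round $l=1,\dots,b$, exchange the tokens at $p0p'$ and $p1p'$ for each $(l,p,p')\in J$. A token that starts at $u$ and ends at $v$ is at $v_1\cdots v_{l-1}u_l\cdots u_b$ just before round $l$. So $(u,v)$ hits $(l,p,p')$ exactly when this token moves from $p0p'$ to $p1p'$ in round $l$. Consequently, the $2^b$ pairs given by the tokens hit all switches in $J$ and no others.

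It remains to express hitting by an inner product. For a binary string $w$, let $\operatorname{val}(w)=\sum_iw_i10^{-i}$, and let $w^R$ be its reversal. If $w$ has length $l\le b$, then $10^l|\operatorname{val}(v)-\operatorname{val}(w)|$ is at most $1/9$ when $v$ begins with $w$, and at least $8/9$ otherwise. Put $\alpha=\operatorname{val}(v)$, $\beta=\operatorname{val}(u^R)$, and
$$D=100^l\big(\alpha-\operatorname{val}(p1)\big)^2+100^{b-l+1}\big(\beta-\operatorname{val}((0p')^R)\big)^2.$$
Then $D\le2/81$ if the pair hits the switch, and $D\ge64/81$ otherwise. Thus $2-3D$ lies in $[1,2]$ in the first case and is negative in the second.

Expanding the squares gives $2-3D=\langle x,y\rangle$. Here $y=(1,\alpha,\alpha^2,\beta,\beta^2)$ has norm at most 2, while $x$ depends only on the switch and has norm at most $5\cdot100^b$. Rescaling proves the case $s=1$.

For general $s$, place $s$ copies in orthogonal subspaces. For each starting string $u$, concatenate the $s$ vectors that belong to $u$ in the $s$ copies. □

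### 5.2. From selectors to hard instances.

We need a standard consequence of Khintchine's inequality.

CLAIM 5.4. *Let $U_1,\dots,U_r$ be independent uniformly random subsets of $[m]$, and let $U=U_1\times\dots\times U_r$. Every real vector $\alpha$ indexed by $[m]^r$ satisfies $\mathbf E\,|\sum_{e\in U}\alpha_e|\ge4^{-r}\|\alpha\|$.*

*Proof.* For $r=1$, the sum is a constant plus the symmetric variable $\frac12\sum_e\xi_e\alpha_e$, with uniform signs $\xi_e$. Adding a constant cannot decrease the expected absolute value of a symmetric variable. Khintchine's inequality $\mathbf E|\sum_e\xi_e\alpha_e|\ge\|\alpha\|/\sqrt3$ now gives the claim.

For $r>1$, let $Z_a=\sum_{e'\in U_2\times\dots\times U_r}\alpha_{(a,e')}$. The case $r=1$, convexity of the norm, and induction give
$$\mathbf E\Big|\sum_{a\in U_1}Z_a\Big|\ge\tfrac14\,\mathbf E\|Z\|\ge\tfrac14\Big(\sum_a(\mathbf E|Z_a|)^2\Big)^{1/2}\ge4^{-r}\|\alpha\|.\qquad\square$$

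LEMMA 5.5. *For each integer $r\ge1$ there are constants $c_r,C_r>0$ with the following property. Suppose that there is an $(M,K,t)$-selector in dimension $d_1$, and that*
$$\varepsilon t\le c_r,\qquad\lceil t^z\rceil M+K+r\varepsilon^{-2/r}\le k/3,\qquad d\ge d_1+C_r\log(M/\varepsilon).\tag{8}$$
*Then $\Gamma_z(k,d,\varepsilon)=\Omega_r(k\varepsilon^{-2}t^{z-2}M/K)$.*

*Proof.* Set $\eta=1/(4\sqrt r)$ and $c_r=4^{-r}\eta/400$. Define
$$m=\Big\lfloor\Big(\frac{c_r}{\varepsilon t}\Big)^{2/r}\Big\rfloor,\quad Q=m^r,\quad T=\lceil t^z\rceil,\quad G=\Big\lceil\frac{TM+rm}K\Big\rceil,\quad B=\Big\lfloor\frac k{3GK}\Big\rfloor.$$
By (8), $m\ge1$ and $GK\le k/3$. Therefore
$$2^{-r}\Big(\frac{c_r}{\varepsilon t}\Big)^2\le Q\le\Big(\frac{c_r}{\varepsilon t}\Big)^2,\qquad B\ge\frac k{6GK}.\tag{9}$$

*The instance.* By adding one coordinate, we may assume that the selector vectors $x_j$ are unit vectors. Take two families of unit vectors, $u_1,\dots,u_G$ and $\phi_1,\dots,\phi_m$, each with pairwise inner products at most $1/2$. Normalized random sign vectors provide such families in dimensions $O(\log 2G)$ and $O(\log 2m)$. For $e\in[m]^r$, let $v_e=(\phi_{e_1},\dots,\phi_{e_r})/\sqrt r$.

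A *block* consists of the $MGQ$ distinct points
$$p_{j,g,e}=(tx_j,\ u_g,\ v_e,\ 0),\qquad j\in[M],\ g\in[G],\ e\in[m]^r,$$
each of weight 1. It fits in $\mathbb R^d$ if $C_r$ is large enough. Let $P$ be the union of $BT$ translates of the block. Below, each block receives its own centers, within distance $O(t)$ of it. We place the translates so far apart that every point is served by a center of its own block.

*The center sets.* We will declare $B$ blocks *active*. Every other block receives the $M$ centers $(tx_j,0,0,0)$, in its local coordinates, so that each of its points costs at most 2.

A center in an active block is specified by a vector $c'$, with last coordinate zero and $\|c'\|^2\le2t^2$, and by a number $\theta\in[0,1]$. The center $c$ is obtained from $c'$ by choosing the last coordinate so that $\|c\|^2=2t^2+2t\theta$. For a point $p$ of the block,
$$\|p-c\|^2=3t^2+2-2t\big(\langle p,c'\rangle/t-\theta\big).$$
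Call $\langle p,c'\rangle/t-\theta$ the *score* of $c$ at $p$. If the highest score at $p$ is $\varsigma$, then $p$ costs $F(\varsigma)=(3t^2+2-2t\varsigma)^{z/2}$.

Given sets $J_1,\dots,J_G\subseteq[M]$ and $U=U_1\times\dots\times U_r\subseteq[m]^r$, we use two kinds of centers.

(a) For each $g$ and each $y\in Y_{J_g}\cup\{0\}$, take $c'=(\eta y/4,\,tu_g,\,0,\,0)$ and $\theta=1$. The score at $p_{j,g',e}$ is $\frac\eta4\langle x_j,y\rangle+\langle u_{g'},u_g\rangle-1$, which is negative if $g'\ne g$. So the highest score of this kind at $p_{j,g,e}$ does not depend on $e$. It is 0 if $j\notin J_g$, and lies in $[\eta/4,\eta/2]$ if $j\in J_g$.

(b) For each $l\in[r]$ and $a\in[m]\setminus U_l$, let $c'$ equal $t\phi_a$ in the coordinates of the $l$th part of $v_e$, and zero elsewhere. Take $\theta=3\eta$. The score at $p_{j,g,e}$ is $\eta$ if $e_l=a$, and at most $-\eta$ otherwise.

Thus a point with $e\notin U$ costs $F(\eta)$, whatever the sets $J_g$ are. A point with $e\in U$ is served by a center of kind (a). The number of centers is at most
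$$B\big(TM+G(K+1)+rm\big)\le3BGK\le k.$$
Every active point costs at most $F(0)\le5t^z$, so each such center set satisfies
$$\operatorname{cost}(C,P)\le(5t^z+2T)\,BMGQ\le9t^z\,BMGQ.\tag{10}$$
Directly from the definition of $F$, we also have
$$F(0)-F(\varsigma)\ge\eta\,t^{z-1}/9\qquad\text{for }\varsigma\in[\eta/4,\eta/2].\tag{11}$$

*The error.* Suppose that $\mathcal S$ is a coreset with $|\mathcal S|\le|P|/2$. Activate the $B$ blocks that contain the fewest points of $\mathcal S$. At least half of the points in their union are missing from $\mathcal S$. Let $\alpha(p)$ be the weight of $p$ in $\mathcal S$ minus 1, so that $\alpha(p)=-1$ at a missing point.

For an active block $o$ and a pair $(j,g)$, let $\alpha_{o,j,g}\in\mathbb R^Q$ list the values of $\alpha$ as $e$ varies. Comparing the $\ell_1$ and Euclidean norms gives
$$\sum_{o,j,g}\|\alpha_{o,j,g}\|\ge\tfrac12BMG\sqrt Q.$$
By Claim 5.4, there is one product set $U$ for which the sums $A_{o,j,g}=\sum_{e\in U}\alpha_{o,j,g}(e)$ satisfy
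$$\sum_{o,j,g}|A_{o,j,g}|\ge\tfrac12\,4^{-r}BMG\sqrt Q.$$

Form two center sets with this $U$. In block $o$, the set $C^+$ uses $J_g=\{j:A_{o,j,g}>0\}$, and $C^-$ uses the complementary sets. Write $\operatorname{err}(C)=\operatorname{cost}(C,\mathcal S)-\operatorname{cost}(C,P)$. In $\operatorname{err}(C^-)-\operatorname{err}(C^+)$, the inactive blocks and the points with $e\notin U$ cancel. By (11), each triple $(o,j,g)$ contributes at least $|A_{o,j,g}|\,\eta t^{z-1}/9$. Together with (10), this gives
$$\frac{4^{-r}\eta\,t^{z-1}}{18}\,BMG\sqrt Q\le\operatorname{err}(C^-)-\operatorname{err}(C^+)\le18\,\varepsilon t^z\,BMGQ.$$
Hence $\sqrt Q\ge4^{-r}\eta/(324\,\varepsilon t)$, which contradicts (9).

So every coreset has more than $BTMGQ/2\ge kt^zMQ/(12K)$ points. The lower bound on $Q$ in (9) completes the proof. □

THEOREM 5.6. *For every $0<\gamma<1/2$ there are constants $\varepsilon_\gamma,C_\gamma>0$ such that the following holds whenever $k^{-1/\gamma}\le\varepsilon\le\varepsilon_\gamma$ and $d\ge C_\gamma\log(1/\varepsilon)$. The implied constants depend only on $\gamma$.*

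(i) *If $d\le\min\{k^{2/3-\gamma},\varepsilon^{-2}\}$, then*
$$\Gamma_1(k,d,\varepsilon)=\Omega\Big(k\varepsilon^{-2}\sqrt{d\min\{\sqrt d,\log k\}}\Big).$$
*If also $d\ge\log^2k$, then $\Gamma_1(k,d,\varepsilon)=\Theta\big(k\varepsilon^{-2}\sqrt{d\log k}\big)$.*

(ii) *If $d\le\min\{k^{1/2-\gamma},\varepsilon^{-2+\gamma}\}$, then $\Gamma_2(k,d,\varepsilon)=\Theta\big(kd\varepsilon^{-2}\log(1/\varepsilon)\big)$.*

*Proof.* The upper bounds are Theorems 3.6 and 4.2. For the lower bounds, apply Lemma 5.5 with $r=\lceil4/\gamma\rceil$, so that $\varepsilon^{-2/r}\le\sqrt k$. Taking $\varepsilon_\gamma$ small makes $k$ and $d$ as large as we need in terms of $\gamma$. Both selectors have $K\le2M$. Hence the second condition of (8) holds once $\lceil t^z\rceil M=O(k^{1-\gamma})$.

(i) Let $L=\min\{\sqrt d,\log k\}$. Use Lemma 5.2 with $b=\lceil cL\rceil$ and $s=\lceil cd/L\rceil$, where $c\le\gamma/4$ is a small constant. Then $b\le s$, and for large $L$ we have $b\le2cL$ and $s\le2cd/L$. It follows that
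$$\varepsilon t\le28/\sqrt L\le c_r,\qquad \lceil t\rceil M\le29\,d^{3/2}k^{2c}\le29\,k^{1-\gamma}.$$
Since $d\le k$, we have $\log d\lesssim L$, and so $\log M\lesssim L$. The selector thus has dimension $O(cd)$, which is at most $d/2$ for small $c$. Also, $C_r\log(M/\varepsilon)=O_r(\sqrt d+\log(1/\varepsilon))$, which is at most $d/2$ for large $C_\gamma$. So (8) holds, and
$$\frac M{tK}=\frac{b\sqrt s}{56}=\Omega(\sqrt{dL}).$$

(ii) Use Lemma 5.3 with $s=\lfloor d/10\rfloor$ and $b=\lceil c\log(1/\varepsilon)\rceil$, where $c=\gamma^2/32$. Then $\varepsilon t\lesssim\varepsilon^{\gamma/2-7c}\le\varepsilon^{\gamma/4}$, so $\varepsilon t\le c_r$ for small $\varepsilon_\gamma$. Next,
$$\lceil t^2\rceil M\lesssim d^2\,2^{16b}\lesssim k^{1-2\gamma}\varepsilon^{-16c}\le k^{1-3\gamma/2}.$$
The selector has dimension at most $d/2$, and $\log M=O(\log(1/\varepsilon))$. So (8) holds for large $C_\gamma$, and $M/K=sb/2=\Omega(d\log(1/\varepsilon))$. □

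*Remark 1.* The hard instances are unweighted. The proof uses only the difference of the errors at two center sets, and never the signs of the coreset weights. The lower bounds therefore persist if the coreset may have negative weights and an additive offset.

## 6. Application to finite sets of centers.

Chen's theorem for general metrics [3, Theorem 3.6] restricts the centers to the input. In that setting, the dependence on $\log n$ must in general be linear [4]. For Euclidean metrics it is smaller, whatever the dimension.

THEOREM 6.1. *Let $P\subseteq\mathbb R^d$, and let $\mathcal F\subseteq\mathbb R^d$ be a finite set with $|\mathcal F|\ge2k$. In the time of Theorem 3.6, one can compute a weighted subset of $P$ of size*
$$O\Big(\varepsilon^{-2}\big(k\sqrt{\log|\mathcal F|\,\log 2k}+\log(1/\lambda)\big)\Big)$$
*that, with probability at least $1-\lambda$, preserves the $k$-median cost of every center set $C\subseteq\mathcal F$ up to a factor $1\pm\varepsilon$.*

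*Proof.* For the analysis, add zero coordinates so that $d\ge\log k$ and $q=4+\log k$. Restrict all suprema to $C\subseteq\mathcal F$, and put $D=\log|\mathcal F|$, which exceeds $\log k$. There are at most $|\mathcal F|^k$ center sets, and $H(\delta)\lesssim q/\delta^2$. So the logarithm of the size of a separated family in Lemma 3.3 is
$$O\big(k\min\{D,q/\delta^2\}\big)=O\Big(kD\log\Big(1+\frac q{D\delta^2}\Big)\Big).$$
This is the conclusion of that lemma with $D$ in place of $d$. The rest of the error analysis uses the dimension only through that conclusion. □

## 7. Conclusions.

Sampling around a rough solution, the approach of [3], gives Euclidean coresets whose size is optimal up to a constant factor in the ranges of Theorem 5.6. Each center costs $\sqrt{d\log k}/\varepsilon^2$ points for $k$-median and $d\log(1/\varepsilon)/\varepsilon^2$ points for $k$-means.

We do not claim optimality outside those ranges. For $k$-median with $d<\log^2k$, Theorems 3.6 and 5.6(i) differ by a factor of $O(\log^{1/4}k)$. Our lower bounds do not cover $d=o(\log(1/\varepsilon))$, values of $1/\varepsilon$ that are superpolynomial in $k$, or coresets containing points outside the input. It would also be interesting to determine how the logarithmic factors change as $d$ approaches $k^{2/(z+2)}$.

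## Appendix A. Results used from the literature.

FACT A.1 (adaptive sampling [20]). *Choose $2k$ points of $P$ in sequence: the first in proportion to weight, and each later one in proportion to its current cost. The expected cost of the resulting set is $O(\mathrm{opt})$.*

One run takes $O(ndk)$ time. By Markov's inequality, the best of $O(\log(1/\lambda))$ runs has cost $O(\mathrm{opt})$ with probability at least $1-\lambda/2$.

FACT A.2 (functional Hoeffding inequality [19, Theorem 3.26]). *Let $Z=\sup_f\sum_if_i(X_i)$, where the $X_i$ are independent. Suppose that $f_i$ takes values in an interval of length $\ell_{i,f}$, and that $\sum_i\ell_{i,f}^2\le V$ for every $f$. Then $\Pr[Z\ge\mathbf EZ+x]\le\exp(-x^2/(4V))$ for all $x\ge0$.*

FACT A.3 (symmetrization and Dudley's inequality; see [13]). *Let the $X_i$ be independent, and let the $\xi_i$ be uniform signs, independent of each other and of the $X_i$. Then*
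$$\mathbf E\sup_f\Big|\sum_i\big(f_i(X_i)-\mathbf Ef_i(X_i)\big)\Big|\le2\,\mathbf E\sup_f\Big|\sum_i\xi_if_i(X_i)\Big|.$$
*If $\mathcal V$ is a set of vectors of Euclidean norm at most $U$, and its $x$-separated subsets have at most $\mathcal M(x)$ members, then*
$$\mathbf E\sup_{v\in\mathcal V}|\langle\xi,v\rangle|\lesssim U+\int_0^{2U}\sqrt{\log\mathcal M(x)}\,dx.$$

FACT A.4 (dual Sudakov inequality; see [13, section 3.3]). *Let $\|\cdot\|_*$ be a seminorm on $\mathbb R^d$, and let $g$ be a standard Gaussian vector. The Euclidean unit ball can be covered by $\exp(O((\mathbf E\|g\|_*/\delta)^2))$ balls of radius $\delta$ in this seminorm.*

FACT A.5 (terminal embedding [15]). *Let $A\subseteq\mathbb R^D$ be finite with $|A|\ge2$, and let $0<\alpha<1/2$. There is a map $\psi$ from $\mathbb R^D$ to a Euclidean space of dimension $O(\alpha^{-2}\log|A|)$ such that*
$$\|x-y\|\le\|\psi(x)-\psi(y)\|\le(1+\alpha)\|x-y\|\qquad\text{for all }x\in A,\ y\in\mathbb R^D.$$

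## REFERENCES

[1] N. Bansal, V. Cohen-Addad, M. Prabhu, D. Saulpic, and C. Schwiegelshohn, *Sensitivity sampling for k-means: Worst case and stability optimal coreset bounds*, in Proc. FOCS, 2024.

[2] J. Bourgain, J. Lindenstrauss, and V. Milman, *Approximation of zonoids by zonotopes*, Acta Math., 162 (1989), pp. 73–141.

[3] K. Chen, *On coresets for k-median and k-means clustering in metric and Euclidean spaces and their applications*, SIAM J. Comput., 39 (2009), pp. 923–947.

[4] V. Cohen-Addad, K. G. Larsen, D. Saulpic, and C. Schwiegelshohn, *Towards optimal lower bounds for k-median and k-means coresets*, in Proc. STOC, 2022.

[5] V. Cohen-Addad, K. G. Larsen, D. Saulpic, C. Schwiegelshohn, and O. A. Sheikh-Omar, *Improved coresets for Euclidean k-means*, in Proc. NeurIPS, 2022.

[6] V. Cohen-Addad, D. Saulpic, and C. Schwiegelshohn, *A new coreset framework for clustering*, in Proc. STOC, 2021.

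[7] M. Csikós, A. Kupavskii, and N. H. Mustafa, *Optimal bounds on the VC-dimension*, arXiv:1807.07924, 2018.

[8] D. Feldman and M. Langberg, *A unified framework for approximating and clustering data*, in Proc. STOC, 2011.

[9] S. Har-Peled and S. Mazumdar, *On coresets for k-means and k-median clustering*, in Proc. STOC, 2004, pp. 291–300.

[10] J. Hu, L. Huang, J. Li, and B. Xu, *Tight coreset bounds for (k,z)-clustering in Euclidean and doubling metrics*, arXiv:2610.34373, 2026.

[11] L. Huang, R. Huang, Z. Huang, and X. Wu, *On coresets for clustering in small dimensional Euclidean spaces*, in Proc. ICML, 2023.

[12] L. Huang, J. Li, and X. Wu, *On optimal coreset construction for Euclidean (k,z)-clustering*, in Proc. STOC, 2024.

[13] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[14] O. B. Lupanov, *On rectifier and switching-and-rectifier schemes*, Dokl. Akad. Nauk SSSR, 111 (1956), pp. 1171–1174.

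[15] S. Narayanan and J. Nelson, *Optimal terminal dimensionality reduction in Euclidean space*, in Proc. STOC, 2019.

[16] J. Pach and G. Tardos, *Tight lower bounds for the size of epsilon-nets*, J. Amer. Math. Soc., 26 (2013), pp. 645–658.

[17] M. Prabhu, C. Schwiegelshohn, and S. Shyam, *The price of capacities for clustering coresets*, arXiv:2612.07399, 2026.

[18] M. Prabhu, C. Schwiegelshohn, S. Shyam, and E. Waingarten, *Coresets for capacitated clustering via dual concentration*, arXiv:2611.09600, 2026.

[19] M. J. Wainwright, *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*, Cambridge University Press, 2019.

[20] D. Wei, *A constant-factor bi-criteria approximation guarantee for k-means++*, in Proc. NeurIPS, 2016.
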